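\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\xProx}{\bx^{\mathrm{Prox}}}
\newcommand{\xHomo}{\bx^{\mathrm{Homo}}}
\newcommand{\thM}{\theta^{\mathrm{M}}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Heterogeneous Data Game: A Short Proof of Specialization at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
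Machine learning (ML) providers who compete for several data sources may each specialize in one of them. Xu, Wang and Li proved that, in their \emph{Heterogeneous Data Game}, the specialized equilibria of a large enough noiseless market survive when the sources choose by a logit rule with a small temperature. We give a one-page proof of this theorem. A single contraction estimate both constructs the equilibrium and shows that no provider can improve on it. The proof uses only first derivatives, dispenses with both geometric assumptions of the original, and shows that the noise moves the equilibrium by an exponentially small amount. We also give short proofs of the other two theorems of Xu, Wang and Li on markets with more than two providers.
\end{abstract}

\section{Introduction}
The customers of an ML provider hold different data, and a model that suits one of them may serve another poorly. A provider facing competitors must therefore decide whether to offer a compromise or to specialize. \citet{xu2025} formalized this decision as a game and studied its pure Nash equilibria (PNE).

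Their most demanding result, which we call the main theorem, is that specialization persists when customers choose with a small amount of noise \citep[Thm.~5.7]{xu2025}. Continuity alone does not give this conclusion, because the noiseless utilities jump at exactly the points where the providers sit. The original proof, the only one we know of, consists of five propositions and eleven lemmas, and also draws on earlier results of the same paper.

In this paper, we prove the main theorem from the definitions, using calculus and Banach's fixed-point theorem.

\subsection{Overview of the Heterogeneous Data Game}
Each of $K$ data sources has a weight $w_k$, an ideal model $\theta_k$, and a quadratic loss centered at $\theta_k$. Each of $N$ providers picks a model and is paid its market share. Under \emph{proximity choice}, a source takes a model of least loss. Under \emph{probability choice}, it follows a logit rule with temperature $t$.

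\subsection{Overview of the Results}
\paragraph{The main theorem.}
The providers' first-order conditions can be written as a fixed-point equation $\bx=F(\bx)$. \citet{xu2025} solve it by Brouwer's theorem. They then verify the solution by dividing each provider's deviations into four regions and treating each region separately.

We observe that a provider's \emph{best response} satisfies its own component of the same equation. One chain of inequalities shows that any deviation which does not lose utility keeps essentially the same customers. For a best response, the equation then places it very near the candidate equilibrium, where $F$ is a contraction, so the two must coincide. Table~\ref{tab:overview} compares the arguments. The result is Theorem~\ref{thm:hete}, and Appendices~\ref{app:br}--\ref{app:hete} contain its entire proof.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
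\toprule
Task & \citet{xu2025} & This paper\\
\midrule
Describe the noiseless PNE & Exact allocation of providers & Averaging\\
Construct a candidate & Brouwer's theorem on weight simplices & A contraction\\
Exclude very small deviations & Eigenvalue bounds on Hessians & The same contraction\\
Exclude intermediate deviations & Comparison of $t$ with $\sqrt t$ error terms & No separate case\\
Exclude distant deviations & Two further regions & One chain of inequalities\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem.}
\label{tab:overview}
\end{table}

\paragraph{Two companion theorems.}
We also treat the other two theorems that \citet{xu2025} state for $N>2$. Theorem~\ref{thm:homo} recovers their description of the homogeneous PNE, with one hypothesis fewer for uniqueness. Theorem~\ref{thm:prox} is their result on dominant sources. Neither is used in the proof of the main theorem.

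\section{Related Works}
\paragraph{Competition in machine learning.}
The game and the original forms of all three theorems are due to \citet{xu2025}. So is the map $F$, which is their map $\mathcal M$ written in terms of models instead of weights. They use a contraction argument for this map at high temperature, whereas we use one at low temperature. \citet{wei2026} compare noiseless and logit choice in a market with a finite menu of models.

\paragraph{Competitive location models.}
\citet{nunez2016} study many retailers competing over finitely many locations. \citet{frongillo2026} show, for a general class of position games, that every ideal position holds at least two players in equilibrium once the number of players exceeds twice the reciprocal of the smallest weight. Proposition~\ref{prop:prox} is this fact in the present setting, and we include its short proof. The equilibrium allocation of players to equally shared resources appears in \citet{xu2023}.

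\paragraph{Logit choice and proportional sharing.}
The game resembles probabilistic spatial voting. In that literature, \citet{merrill2001} compute equilibria by iterating the first-order conditions under a contraction hypothesis, and \citet{lin1999} derive a common equilibrium position from concavity when the noise is large. \citet{vojnovic2026} proves that regularized response dynamics contract near a strict equilibrium, using, as we do, that an exponentially small probability outweighs a factor of inverse temperature. The noise there is in the players' own responses; our players must optimize exactly over $\R^D$. For Theorem~\ref{thm:homo} we borrow two further ideas. Proportional shares of concave scores give concave utilities \citep{madmon2024}, and equilibria of proportional sharing can be described through the modified utility $s-s^2/2$ of a share $s$ \citep{johari2004}.

\section{Heterogeneous Data Game (HD-Game)}
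\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, and $\Delta_K$ is the set of probability vectors in $\R^K$. A profile $\bx=(x_1,\dots,x_N)\in(\R^D)^N$ has norm $\|\bx\|=\max_n\|x_n\|_2$. Replacing its $n$-th entry by $y$ gives the profile $(y,\bx_{-n})$.

\subsection{Game Setup}
\paragraph{Data sources.}
There are $K\ge2$ sources, with weights $w_1>\dots>w_K>0$ summing to $1$, distinct parameters $\theta_k\in\R^D$, and symmetric positive definite matrices $\Sigma_k$. The loss of a model $y\in\R^D$ on source $k$ is
\[
\ell_k(y)=(y-\theta_k)^\top\Sigma_k(y-\theta_k).
\]

\paragraph{Providers and choice models.}
Each of $N\ge2$ providers, or players, picks a model $x_n\in\R^D$. Player $n$ receives a share $p_{n,k}(\bx)$ of source $k$ and has utility $u_n(\bx)=\sum_k w_kp_{n,k}(\bx)$. There are two rules for the shares.
\begin{itemize}
\item In \textbf{HD-Game-Proximity}, source $k$ is split equally among the players $n$ with the smallest $\ell_k(x_n)$.
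\item In \textbf{HD-Game-Probability} with temperature $t>0$,
\[
p_{n,k}(\bx)=\frac{a_k(x_n)}{\sum_{i=1}^N a_k(x_i)},\qquad\text{where } a_k(y)=e^{-\ell_k(y)/t}\in(0,1].
\]
\end{itemize}
A \emph{best response} to $\bx_{-n}$ is a maximizer of $u_n(\cdot,\bx_{-n})$ over $\R^D$. A profile is a \emph{PNE} if every $x_n$ is a best response to $\bx_{-n}$. It is \emph{strict} if these best responses are unique.

\section{Basic Properties and Assumptions}
\subsection{Basic Properties of HD-Game}
For a nonzero vector $\bq\in[0,\infty)^K$, let $\bar\theta(\bq)$ be the unique solution $y$ of the linear equation
\begin{equation}\label{eq:bar}
\sum_{k=1}^K q_k\Sigma_k(y-\theta_k)=0 .
\end{equation}
Rescaling $\bq$ does not change the solution. In HD-Game-Probability, define a smooth map $F=(F_1,\dots,F_N)$ on profiles by
\[
F_n=\bar\theta(r_{n,1},\dots,r_{n,K}),\qquad\text{where } r_{n,k}=w_kp_{n,k}(1-p_{n,k})>0 .
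\]
We need one elementary fact about each choice model.

\begin{proposition}\label{prop:br}
In HD-Game-Probability, player $n$ has a best response to every $\bx_{-n}$, and every best response $y$ satisfies $y=F_n(y,\bx_{-n})$.
\end{proposition}

\begin{proposition}\label{prop:prox}
Let $N>2/w_K$. In any PNE of HD-Game-Proximity, every player picks one of $\theta_1,\dots,\theta_K$, and the numbers $m_k$ of players at $\theta_k$ satisfy
\begin{equation}\label{eq:counts}
m_k\ge2\qquad\text{and}\qquad\frac{w_k}{m_k}\ge\frac{w_j}{m_j+1}\qquad\text{for all distinct }k,j\in[K].
\end{equation}
\end{proposition}

\subsection{Assumptions}
\citet{xu2025} impose the following two conditions in the main theorem. We use them only for the companion theorems.

\begin{assumption}\label{as:inj}
The map $\bar\theta$ is injective on $\Delta_K$.
\end{assumption}

\begin{assumption}\label{as:dist}
For each $k$, the numbers $\ell_k(\theta_1),\dots,\ell_k(\theta_K)$ are distinct.
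\end{assumption}

\section{Pure Nash Equilibria Analysis}
\subsection{HD-Game-Probability}
\paragraph{Heterogeneous PNE.}
We begin with the main theorem.

\begin{theorem}\label{thm:hete}
Suppose that $N>2/w_K$, and that $w_k/n\ne w_j/n'$ for all $n,n'\in[N]$ and distinct $k,j\in[K]$. Let $\xProx$ be a PNE of HD-Game-Proximity. Then there is $t'>0$ such that, for every $0<t\le t'$, HD-Game-Probability has exactly one PNE $\bx^*$ with
\[
\|x^*_n-x^{\mathrm{Prox}}_n\|_2\le t^2\qquad\text{for all }n\in[N].
\]
This PNE is strict, and it is the limit of the iterates of $F$ started at $\xProx$. Moreover, there is $\delta>0$ such that $\|\bx^*-\xProx\|=O(e^{-\delta/t})$ as $t\to0$.
\end{theorem}

\begin{remark}
\citet[Thm.~5.7]{xu2025} assert the existence of such a PNE under the same condition on ties, Assumptions~\ref{as:inj} and~\ref{as:dist}, and the bound $N\ge\sum_k\lfloor3w_k/w_K\rfloor$. Since $\lfloor3s\rfloor>3s-1\ge2s$ for $s\ge1$, their bound implies $N>2/w_K$. Theorem~\ref{thm:hete} therefore contains their theorem in full.

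Iterating $F$ from $\xProx$ is their Algorithm~2, which they propose as a way to generate candidate equilibria. The theorem shows that this algorithm converges to a PNE when $t$ is small.
\end{remark}

\paragraph{Homogeneous PNE.}
Put $\thM=\bar\theta(\bw)$, where $\bw=(w_1,\dots,w_K)$, and let
\[
\xHomo=(\thM,\dots,\thM),\qquad \lmax=\max_{\bq\in\Delta_K,\ k\in[K]}\ell_k(\bar\theta(\bq)).
\]

\begin{theorem}\label{thm:homo}
The following hold in HD-Game-Probability.
\begin{enumerate}
\item If $t\ge2\lmax$, then $\xHomo$ is a PNE and there is no other.
\item Under Assumption~\ref{as:inj}, there is $\underline t\in(0,2\lmax]$ such that $\xHomo$ is a PNE exactly when $t\ge\underline t$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet[Thm.~5.6]{xu2025} state uniqueness for $t\ge\max\{6C/N,2\lmax\}$, with a constant $C$ determined by the sources. Part~1 shows that the first term can be deleted. In place of their chain of Lipschitz estimates, we show that all the models in a PNE are critical points of one strictly concave function. In Part~2 we keep their rescaling argument, and we obtain $\underline t>0$ from the separation idea in their duopoly analysis.
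\end{remark}

\subsection{HD-Game-Proximity}
Suppose Assumption~\ref{as:dist} holds, fix $k_0\in[K]$, and put $\tau=\sum_{j>k_0}w_j$. Assign each source $j\in[K]$ to the index $k\le k_0$ that minimizes $\ell_j(\theta_k)$, and let $w'_k$ be the total weight assigned to $k$.\footnote{Eq.~(11) of \citet{xu2025} prints $\theta_k$ for $\theta_j$ inside the distance. We use the reading given by their Remark~5.4 and Example~5.1.}

\begin{theorem}\label{thm:prox}
Suppose that $w_{k_0}>3\tau$ and
\begin{equation}\label{eq:range}
\sum_{k\le k_0}\left\lfloor\frac{3w'_k}{w'_{k_0}}\right\rfloor\le N\le\sum_{k\le k_0}\left(\left\lceil\frac{w'_k}{\tau}\right\rceil-1\right),
\end{equation}
with no upper bound if $\tau=0$. Then HD-Game-Proximity has a PNE. In every PNE, all players pick from $\theta_1,\dots,\theta_{k_0}$, and for $k\le k_0$ the number $m_k$ of players at $\theta_k$ satisfies $|m_k-\lfloor w'_k/z^*\rfloor|\le1$, where $z^*=\sup\{z>0:\sum_{k\le k_0}\lfloor w'_k/z\rfloor\ge N\}$.
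\end{theorem}

\begin{remark}
This is Thm.~5.4 of \citet{xu2025}. Here our proof follows their plan and only shortens the bookkeeping.
\end{remark}

\section{Conclusions}
At low temperature, the equilibrium and the best responses to it solve the same equations in the same small ball, and those equations are given by a contraction. This is enough to prove that specialization survives logit noise, and it also yields strictness, local uniqueness, and a convergent algorithm.

\clearpage
\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:br}}\label{app:br}
\begin{proof}
The function $u_n(\cdot,\bx_{-n})$ is smooth and positive, and it tends to $0$ at infinity. So it has a maximizer, and its gradient vanishes at every maximizer. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla_{x_n}u_n(\bx)=-\frac2t\sum_{k=1}^K r_{n,k}(\bx)\,\Sigma_k(x_n-\theta_k).
\end{equation}
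By \eqref{eq:bar}, this is zero exactly when $x_n=F_n(\bx)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prox}}
\begin{proof}
The utilities sum to $1$, so some player earns at most $1/N<w_K/2$. If $m_k\le1$ for some $k$, that player would earn at least $w_k/2$ by picking $\theta_k$. Hence $m_k\ge2$ for all $k$. Since $\ell_k$ vanishes only at $\theta_k$, a player at $\theta_k$ earns exactly $w_k/m_k$, and a player outside $\{\theta_1,\dots,\theta_K\}$ earns $0$. Moving to $\theta_j$ from any other point pays $w_j/(m_j+1)>0$. The two remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hete}}\label{app:hete}
\begin{proof}
By Proposition~\ref{prop:prox}, we have $x^{\mathrm{Prox}}_n=\theta_{k_n}$ for some indices $k_n$, and \eqref{eq:counts} holds. The second inequality in \eqref{eq:counts} is strict by hypothesis, since $m_k,m_j+1\in[N]$. Fix $\delta>0$ so small that the ellipsoids $E_j=\{y:\ell_j(y)\le\delta\}$ are pairwise disjoint, and put
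\[
\eps=e^{-\delta/t},\qquad B=\{\bx:\|\bx-\xProx\|\le t^2\}.
\]
Thus $a_j\le\eps$ outside $E_j$. Throughout, $t$ is sufficiently small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$ with the game fixed, and are uniform in all strategies. When we consider player $n$, we write $k=k_n$ and $A_n=\sum_j r_{n,j}\Sigma_j$.

\medskip\noindent
\textbf{Step 1.} \emph{Let $\bx\in B$, and let $\bx'=(y,\bx_{-n})$ for any $y\in\R^D$ with $u_n(\bx')\ge u_n(\bx)$. Then, at $\bx'$,}
\begin{equation}\label{eq:est}
p_{n,j}=O(\eps)\ \text{ for }j\ne k,\qquad A_n^{-1}=O(1),\qquad F_n-\theta_k=O(\eps).
\end{equation}

For each player $i$, we have $\ell_{k_i}(x_i)=O(t^4)$. Hence $a_{k_i}(x_i)=1-o(1)$, and $a_j(x_i)\le\eps$ for $j\ne k_i$ because $x_i\in E_{k_i}$. The opponents' totals $b_j=\sum_{i\ne n}a_j(x_i)$ therefore satisfy
\[
b_k=m_k-1+o(1),\qquad b_j=m_j+o(1)\ \text{ for }j\ne k .
\]
All of them exceed $1/2$, so $p_{n,j}(\bx')=a_j(y)/(a_j(y)+b_j)\le2\eps$ whenever $y\notin E_j$. By disjointness, we can choose $h\in[K]$ with $y\notin E_j$ for all $j\ne h$. Then
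\[
\frac{w_k}{m_k}-o(1)\ \le\ u_n(\bx)\ \le\ u_n(\bx')\ \le\ w_h\,p_{n,h}(\bx')+2\eps\ \le\ \frac{w_h}{1+b_h}+2\eps .
\]
If $h\ne k$, the right end is $w_h/(m_h+1)+o(1)$, contradicting the strictness of \eqref{eq:counts}. So $h=k$, which gives the first estimate. Both ends of the chain are now $w_k/m_k+o(1)$, so $p_{n,k}(\bx')=1/m_k+o(1)$. As $m_k\ge2$, this keeps $r_{n,k}$ bounded away from $0$, and $A_n\succeq r_{n,k}\Sigma_k$ gives the second estimate. The third follows from the first two, since by \eqref{eq:bar}
\[
F_n-\theta_k=A_n^{-1}\sum_{j\ne k}r_{n,j}\Sigma_j(\theta_j-\theta_k).
\]

\medskip\noindent
\textbf{Step 2.} \emph{The map $F$ sends $B$ into itself and is $\frac12$-Lipschitz on $B$.}

Taking $y=x_n$ in Step~1 shows that \eqref{eq:est} holds throughout $B$. Since $\eps=o(t^2)$, we get $F(B)\subseteq B$. Let $\partial$ be the partial derivative with respect to any one coordinate of the profile. On $B$,
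\[
\partial p_{n,j}=\frac{p_{n,j}}{t}\Big(\sum_{i=1}^N p_{i,j}\,\partial\ell_j(x_i)-\partial\ell_j(x_n)\Big)=O(p_{n,j}/t),
\]
and so $\partial r_{n,j}=w_j(1-2p_{n,j})\,\partial p_{n,j}=O(p_{n,j}/t)$. Differentiating $\sum_j r_{n,j}\Sigma_j(F_n-\theta_j)=0$ gives
\[
\partial F_n=A_n^{-1}\sum_{j=1}^K(\partial r_{n,j})\,\Sigma_j(\theta_j-F_n).
\]
By \eqref{eq:est}, every term is $O(\eps/t)$: the small factor is $p_{n,j}$ when $j\ne k$, and it is $\theta_k-F_n$ when $j=k$. Since $\eps/t\to0$ and $B$ is convex, the Lipschitz bound follows.

\medskip
By Banach's fixed-point theorem, $F$ has a unique fixed point $\bx^*$ in the closed ball $B$, and the iterates of $F$ from any point of $B$ converge to it.

\medskip\noindent
\textbf{Step 3.} \emph{The profile $\bx^*$ is a strict PNE.}

Let $y$ be any best response to $\bx^*_{-n}$, and put $\bx'=(y,\bx^*_{-n})$. By Proposition~\ref{prop:br}, such a $y$ exists and $y=F_n(\bx')$. Step~1 applies with $\bx=\bx^*$ and gives $y-\theta_k=O(\eps)$, so $\bx'\in B$. By Step~2,
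\[
\|y-x_n^*\|_2=\|F_n(\bx')-F_n(\bx^*)\|_2\le\tfrac12\|\bx'-\bx^*\|=\tfrac12\|y-x_n^*\|_2 .
\]
Hence $y=x_n^*$.

\medskip
Finally, every PNE is a fixed point of $F$, so $B$ contains no other PNE. The bound $\|\bx^*-\xProx\|=O(\eps)$ is the last estimate in \eqref{eq:est}, taken at $\bx^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:homo}}
\begin{proof}
(1) Let $t\ge2\lmax$. The convex set $\Omega=\{y:\ell_k(y)\le\lmax\text{ for all }k\}$ contains $\thM$ and, by Proposition~\ref{prop:br}, every best response. Along a segment in $\Omega$, the loss $\ell_k$ is a quadratic that is nonnegative on the whole line and has $\ell_k''>0$. Thus $(\ell_k')^2\le2\ell_k\ell_k''$, and $\ell_k<\lmax$ in the interior of the segment. At interior points,
\[
a_k''=\frac{a_k}{t^2}\big((\ell_k')^2-t\ell_k''\big)\le\frac{a_k\ell_k''}{t^2}(2\ell_k-t)<0 .
\]
So each $a_k$ is strictly concave on $\Omega$. If $f_1,\dots,f_K$ are smooth, concave, and strictly increasing on $[0,1]$, then
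\[
G(y)=\sum_{k=1}^K w_kf_k(a_k(y))
\]
is also strictly concave on $\Omega$, and its gradient vanishes at no more than one point of $\Omega$. We use this twice.

For existence, take $f_k(a)=a/(a+(N-1)a_k(\thM))$, so that $G=u_n(\cdot,\xHomo_{-n})$. At $\xHomo$ all shares equal $1/N$, so $\nabla G(\thM)=0$ by \eqref{eq:grad}. A best response exists and is also a critical point in $\Omega$. It therefore equals $\thM$.

For uniqueness, let $\bx$ be any PNE. The constants $S_k=\sum_i a_k(x_i)$ satisfy $S_k\ge Ne^{-1/2}>1$, so we may take $f_k(a)=a/S_k-\frac12(a/S_k)^2$. At $a=a_k(x_n)$ we have $af_k'(a)=p_{n,k}(1-p_{n,k})$. Hence $\nabla G(x_n)$ equals the right side of \eqref{eq:grad}, which is $0$ for every $n$. It follows that $x_1=\dots=x_N$. All shares are then $1/N$, and $x_n=F_n(\bx)=\thM$.

(2) Put $d_k(y)=\ell_k(y)-\ell_k(\thM)$. A player who deviates from $\xHomo$ to $y$ earns
\[
U(y,t)=\sum_{k=1}^K\frac{w_k}{1+(N-1)e^{d_k(y)/t}} .
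\]
Let $T$ be the set of $t>0$ such that $U(y,t)>1/N$ for some $y$. It is open by continuity, and it is contained in $(0,2\lmax)$ by Part~1. For $0<\lambda\le1$, the point $y'=\thM+\lambda(y-\thM)$ has $d_k(y')\le\lambda d_k(y)$ by convexity, so $U(y',\lambda t)\ge U(y,t)$. Thus $T=(0,\underline t)$ for some $\underline t\in(0,2\lmax]$, provided $T$ is nonempty.

The convex hull of the vectors $\nabla\ell_k(\thM)$ with $k<K$ does not contain $0$. Otherwise $\thM=\bar\theta(\bq)$ for some $\bq\in\Delta_K$ with $q_K=0\ne w_K$, contrary to Assumption~\ref{as:inj}. The shortest vector $v$ in this hull therefore has positive inner product with each of these gradients. A small step from $\thM$ in the direction $-v$ reaches a point $y$ with $d_k(y)<0$ for all $k<K$. Then $\liminf_{t\to0}U(y,t)\ge1-w_K>1/2\ge1/N$, so $T$ is nonempty.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}
\begin{proof}
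All source indices below lie in $[k_0]$. List the quotients $w'_k/i$, for $i=1,2,\dots$, with multiplicity. Exactly $\sum_k\lfloor w'_k/z\rfloor$ of them are at least $z$, and $\sum_k(\lceil w'_k/z\rceil-1)$ exceed $z$. So $z^*$ is the $N$-th largest quotient. Since $w'_{k_0}/3$ is itself a quotient, \eqref{eq:range} gives $\tau<z^*\le w'_{k_0}/3$. Also $w'_k\le w_k+\tau<\frac43w_k$ for all $k$, and hence $2z^*<w_{k_0}\le w_k$.

Select the $N$ largest quotients, breaking ties arbitrarily, and let $m_k^*$ of them come from index $k$. Then
\begin{equation}\label{eq:quot}
m_k^*\ge2,\qquad \frac{w'_k}{m_k^*+1}\le z^*\le\frac{w'_k}{m_k^*}.
\end{equation}
Place $m_k^*$ players at each $\theta_k$, so that everyone earns at least $z^*$. A unilateral move leaves every $\theta_k$ occupied. It pays $w'_j/(m_j^*+1)\le z^*$ at another $\theta_j$, and at most $\tau$ elsewhere. This profile is therefore a PNE.

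Now take any PNE, and call a player an \emph{outsider} if its model is not among $\theta_1,\dots,\theta_{k_0}$. By \eqref{eq:quot}, $1=\sum_j w'_j\le2Nz^*$, so some player earns at most $2z^*<w_{k_0}$. No $\theta_j$ can then be vacant, and the outsiders together earn at most $\tau<z^*$. If there is an outsider, then $m_k<m_k^*$ for some $k$. By moving to $\theta_k$, any outsider would earn at least $w_k/m_k^*>\frac34z^*$, so there is only one. But a sole outsider would earn $w'_k/(m_k+1)\ge z^*$ there. So there are no outsiders.

If $(m_k)\ne(m_k^*)$, there are indices with $m_k<m_k^*$ and $m_j>m_j^*$. For every such pair, a move from $\theta_j$ to $\theta_k$ is not profitable, so \eqref{eq:quot} gives
\[
z^*\le\frac{w'_k}{m_k+1}\le\frac{w'_j}{m_j}\le z^* .
\]
These equalities, together with \eqref{eq:quot} for the indices with $m_k=m_k^*$, show that $m_k\le w'_k/z^*\le m_k+1$ for every $k$. This proves the bound.
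\end{proof}

\end{document}
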